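\documentclass[preprint,10pt]{elsarticle}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\newproof{proof}{Proof}
\newcommand{\bbb}{\begin{bmatrix}}
\newcommand{\eb}{\end{bmatrix}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\spn}{\operatorname{span}}

\begin{document}

\begin{frontmatter}
\title{A note on the solvability of $\star$-Riccati equations}
\author{Claude}
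\date{Autonomous unpublished manuscript}

\begin{abstract}
A deflating subspace of a palindromic pencil can yield a solution of the $\star$-Riccati equation $X^\star GX+AX+X^\star B=C$ only if it is a graph, and there may be exponentially many subspaces to try. For a regular semisimple pencil, we prove that a complex solution exists if and only if the eigenvectors satisfy a rank condition of Rado type and, when $\star=H$, every unimodular eigenvalue has signature zero. For $\star=\top$ and rational coefficients, this criterion can be tested in deterministic polynomial time. We also show that neither semisimplicity nor the complex field can be given up. Deciding whether a real solution exists is NP-hard, even if the eigenvalues are distinct and lie off the unit circle. Deciding whether a complex solution exists is NP-hard for every fixed nontrivial Jordan structure imposed at all eigenvalues. With distinct eigenvalues, it remains hard to count the complex solutions and to approximate their least norm.
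\end{abstract}
\end{frontmatter}

\section{Introduction}
Matrix equations are often solved by way of an eigenvalue problem. For instance, the solutions of an algebraic Riccati equation correspond to those invariant subspaces of a block matrix that are graphs \cite{LR}. This approach raises two separate issues: a subspace of the right kind must exist, and one such subspace must be a graph. We are concerned with the second issue for the following equations, in which all matrices are $n\times n$ and $\star$ is the transpose $\top$ or the conjugate transpose $H$.
\begin{subequations}
\begin{itemize}
\item[1.] The $\star$-Sylvester equation:
\begin{align}\label{syl}
AX+X^\star B=C.
\end{align}
\item[2.] The $\star$-Riccati equation:
\begin{align}\label{ric}
X^\star GX+AX+X^\star B=C.
\end{align}
\end{itemize}
\end{subequations}
Both are attached to the palindromic pencil
\begin{align}\label{pencil}
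\cZ^\star-\lambda\cZ,\qquad \cZ=\bbb G&B\\ A&-C\eb,
\end{align}
with $G=0$ in the first case.

Lin and Chiang \cite[Theorem 4.2 and Corollary 4.1]{LC} solve \eqref{syl} as $X=UV^{-1}$, where the columns of $\left[\begin{smallmatrix}U\\V\end{smallmatrix}\right]$ span the deflating subspace of \eqref{pencil} that belongs to the spectrum of $A^\star-\lambda B$. The heart of their argument is that $V$ is automatically nonsingular when this spectrum is reciprocal free. They motivate their iteration by Newton's method for \eqref{ric}, an equation they regard as difficult \cite[Section 5]{LC}. We ask what takes the place of their nonsingularity theorem once the zero block of $\cZ$ is filled in. If the eigenvalues are distinct, there are up to $2^n$ reciprocal free halves of the spectrum, and none of them is singled out. Can one tell whether some half has a nonsingular block $V$ without trying them all?

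Earlier work on \eqref{ric} leaves this open. Vorontsov and Ikramov \cite{VI1,VI2} related the solutions to the neutral subspaces of $\cZ$, and Ikramov \cite{Ik1,Ik2} gave sufficient conditions for such subspaces to exist. Benner, Iannazzo, Meini and Palitta \cite{BIMP} showed for $\star=\top$ that a reciprocal free deflating subspace gives a solution \emph{provided} it is a graph. Existence results under additional restrictions on the coefficients, such as entrywise sign conditions, can be found in \cite{BIMP,BP,IMP,Vor}. For the related theory of Hamiltonian matrices, see \cite{FMX,LR}. We know of no earlier necessary and sufficient condition for the solvability of \eqref{ric} that covers all regular semisimple pencils, or even all pencils with distinct eigenvalues.

We give such a condition over $\C$. Group the eigenvalues of a regular semisimple pencil \eqref{pencil} into reciprocal pairs. For $\star=\top$, equation \eqref{ric} is solvable exactly when, for every collection of pairs, the lower halves of the corresponding eigenvectors span a space of at least half the total multiplicity. For $\star=H$, a signature condition on the unit circle must be added. The criterion leads to polynomial-time methods. In contrast, the existence of a real solution is NP-hard to decide even for distinct eigenvalues, and so is the existence of a complex solution once Jordan blocks are allowed.

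The rest of the note proceeds as follows. Section 2 collects the tools. Section 3 proves the criterion and shows that semisimplicity is exactly the hypothesis it needs. Section 4 contains the hardness results. Section 5 gives two methods for the semisimple case and some examples, and Section 6 concludes.

\section{Preliminaries}
The coefficients and the unknown have entries in $\F=\C$ or $\F=\R$, with $\star=\top$ in the real case. Throughout, the pencil \eqref{pencil} is regular. It is \emph{semisimple} if all its Jordan blocks, including those at $\infty$, have size one. We write $\cR_\lambda$ for the root subspace of an eigenvalue $\lambda$, and $\lambda^\#=1/\lambda^\star$ for the reciprocal of $\lambda$, with $0^\#=\infty$ and $\infty^\#=0$. Norms are Euclidean or spectral. We distinguish three settings:
\begin{itemize}
\item[(T)] $\F=\C$ and $\star=\top$;
\item[(H)] $\F=\C$ and $\star=H$;
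\item[(R)] $\F=\R$, and every eigenvalue of \eqref{pencil} is real or infinite.
\end{itemize}
In each of them $\F^{2n}$ is the direct sum of the $\cR_\lambda$. Let $\cW_1,\ldots,\cW_p$ be the distinct spaces $\cR_\lambda+\cR_{\lambda^\#}$, and put $\cW_J=\bigoplus_{j\in J}\cW_j$ for $J\subseteq\{1,\ldots,p\}$.

Let $\pi=\bbb 0&I\eb\in\F^{n\times 2n}$ take a vector to its lower half, and let $\cE=\ker\pi$. A subspace is \emph{neutral} if $x^\star\cZ y=0$ for all its vectors $x,y$. Since
\[
\bbb X\\I\eb^\star\cZ\bbb X\\I\eb=X^\star GX+AX+X^\star B-C,
\]
the solutions of \eqref{ric} correspond bijectively to the $n$-dimensional neutral subspaces $\cL$ with $\cL\cap\cE=0$; see \cite{VI1,VI2}.

Fix a real number $\omega\neq\pm1$ that is not an eigenvalue of \eqref{pencil}, and define
\begin{align}\label{defs}
F=\cZ^\star-\omega\cZ,\qquad \Gamma=F^{-1}F^\star,\qquad \langle x,y\rangle=x^\star Fy.
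\end{align}
The form $\langle\cdot,\cdot\rangle$ is nondegenerate. It has the same neutral subspaces as $\cZ$, because $(1-\omega^2)\cZ=F^\star+\omega F$. The pencil $F^\star-\gamma F$ is a M\"obius transform of \eqref{pencil}. Hence $\cR_\lambda$ is the root subspace of $\Gamma$ for the eigenvalue
\[
\varphi(\lambda)=\frac{1-\omega\lambda}{\lambda-\omega},
\]
with the same Jordan block sizes. Note that $\varphi(\lambda^\#)=\varphi(\lambda)^\#$ and $\varphi(\pm1)=\pm1$. Direct computation gives
\begin{align}\label{ident}
\langle y,x\rangle^\star=\langle x,\Gamma y\rangle,\qquad \langle\Gamma x,\Gamma y\rangle=\langle x,y\rangle.
\end{align}
The following facts are standard, and we include their short proof.

\begin{lemma}\label{struct}
In each of the three settings the following hold.
\begin{itemize}
\item[i)] $\langle\cR_\lambda,\cR_\eta\rangle=0$ unless $\eta=\lambda^\#$. Thus the $\cW_j$ are mutually orthogonal, and the form is nondegenerate on each of them.
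\item[ii)] An $n$-dimensional neutral subspace is $\Gamma$-invariant, and is the direct sum of neutral subspaces $\cL_j\subseteq\cW_j$ with $\dim\cL_j=\frac12\dim\cW_j$. Conversely, every such direct sum is neutral.
\end{itemize}
\end{lemma}
\begin{proof}
Take basis matrices of $\cR_\lambda$ and $\cR_\eta$ with $\Gamma U_\lambda=U_\lambda T_\lambda$ and $\Gamma U_\eta=U_\eta T_\eta$. By \eqref{ident}, the matrix $S=U_\lambda^\star FU_\eta$ satisfies $T_\lambda^\star ST_\eta=S$. So $S=0$ unless $\varphi(\lambda)^\star\varphi(\eta)=1$, which proves i).

If $\cL$ is neutral of dimension $n$, then comparing dimensions gives
\begin{align}\label{selfperp}
\cL=\{y:\langle\cL,y\rangle=0\}.
\end{align}
For $x,y\in\cL$ we have $\langle x,\Gamma y\rangle=\langle y,x\rangle^\star=0$, so $\Gamma y\in\cL$. Hence $\cL$ is the sum of its intersections with the root subspaces, and therefore of the spaces $\cL_j=\cL\cap\cW_j$. Nondegeneracy gives $\dim\cL_j\le\frac12\dim\cW_j$, and summing over $j$ forces equality. The converse follows from i). \qed
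\end{proof}

We shall use two results from combinatorial optimization. The first is Rado's theorem \cite{Rado}, applied to $m_j$ copies of a basis of each $\cY_j$.

\begin{theorem}\label{rado}
Let $\cY_1,\ldots,\cY_p$ be subspaces of $\F^n$, and let $m_1,\ldots,m_p$ be positive integers. One can choose $m_j$ vectors from each $\cY_j$ so that all chosen vectors are linearly independent if and only if $\dim\sum_{j\in J}\cY_j\ge\sum_{j\in J}m_j$ for every $J\subseteq\{1,\ldots,p\}$.
\end{theorem}

The second is due to Gurvits \cite{Gur}; see also \cite[Theorems 1.4 and 1.22]{GGOW}.

\begin{theorem}\label{gurvits}
There is a deterministic polynomial-time algorithm which, given rational $n\times n$ matrices $K_1,\ldots,K_r$ for which one of the following alternatives holds, decides which one holds:
\begin{itemize}
\item[1.] the complex span of $K_1,\ldots,K_r$ contains a nonsingular matrix;
\item[2.] some subspace $\cS\subseteq\C^n$ satisfies $\dim(K_1\cS+\cdots+K_r\cS)<\dim\cS$.
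\end{itemize}
\end{theorem}

\section{Semisimple pencils}
Rado's theorem produces subspaces that need not be neutral. The next lemma lets us replace them, one at a time, by neutral ones. It is a relative of the classical fact that a Lagrangian subspace is transversal to some coordinate Lagrangian subspace \cite{Arnold}. Here, however, the given subspace is arbitrary.

\begin{lemma}\label{local}
Let $\cW=\cV\oplus\cV'$ with $\dim\cV=\dim\cV'=m$, and let $\langle\cdot,\cdot\rangle$ be a nondegenerate bilinear or sesquilinear pairing of $\cV$ with $\cV'$. For $\cU\subseteq\cV$ put $\cU^\circ=\{y\in\cV':\langle\cU,y\rangle=0\}$. Then for every $m$-dimensional subspace $\cS\subseteq\cW$ there is a subspace $\cU\subseteq\cV$ with $(\cU\oplus\cU^\circ)\cap\cS=0$.
\end{lemma}
\begin{proof}
We use induction on $m$, the case $m=0$ being trivial. If $\cS=\cV$, take $\cU=0$.

Otherwise, $\cV\cap\cS\ne\cV$, and the projection $\cS'$ of $\cS$ to $\cV'$ is nonzero. So $\cV\cap\cS$ and $\{x\in\cV:\langle x,\cS'\rangle=0\}$ are proper subspaces of $\cV$. Choose $x\in\cV$ outside both, and let $\ell=\spn\{x\}$.

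The hyperplane $\cV\oplus\ell^\circ$ does not contain $\cS$, so it meets $\cS$ in dimension $m-1$. Since $x\notin\cS$, this intersection maps injectively to $(\cV/\ell)\oplus\ell^\circ$. Call its image $\overline{\cS}$. The spaces $\cV/\ell$ and $\ell^\circ$ have dimension $m-1$ and are paired nondegenerately. By induction there is $\overline{\cU}\subseteq\cV/\ell$ with $(\overline{\cU}\oplus\overline{\cU}^{\,\circ})\cap\overline{\cS}=0$.

Let $\cU$ be the preimage of $\overline{\cU}$ in $\cV$, so that $\cU^\circ=\overline{\cU}^{\,\circ}$. A vector of $(\cU\oplus\cU^\circ)\cap\cS$ vanishes modulo $\ell$. It therefore lies in $\ell\cap\cS=0$. \qed
\end{proof}

If $|\lambda|=1$ and $\cZ^HU_\lambda=\lambda\cZ U_\lambda$, then $\lambda^{1/2}U_\lambda^H\cZ U_\lambda$ is Hermitian for either choice of the square root. We can now state the main result.

\begin{theorem}\label{main}
Consider one of the settings {\rm(T)}, {\rm(H)}, {\rm(R)}, and suppose that the pencil \eqref{pencil} is regular and semisimple. Then \eqref{ric} has a solution $X\in\F^{n\times n}$ if and only if
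\begin{itemize}
\item[(a)] $\dim\pi\cW_J\ge\frac12\dim\cW_J$ for every $J\subseteq\{1,\ldots,p\}$, and
\item[(b)] in the settings {\rm(H)} and {\rm(R)}, for every eigenvalue $\lambda$ with $|\lambda|=1$ and a basis matrix $U_\lambda$ of its eigenspace, $\lambda^{1/2}U_\lambda^H\cZ U_\lambda$ has as many positive as negative eigenvalues.
\end{itemize}
Condition {\rm(a)} is necessary even without semisimplicity.
\end{theorem}
\begin{proof}
Let $\cL=\bigoplus_j\cL_j$ be the neutral subspace of a solution, decomposed as in Lemma~\ref{struct}. The map $\pi$ is injective on $\cL$, so
\[
\dim\pi\cW_J\ge\sum_{j\in J}\dim\cL_j=\tfrac12\dim\cW_J.
\]
This is (a). On the eigenspace of a finite eigenvalue $\lambda$ we have $\langle x,y\rangle=(\lambda-\omega)x^\star\cZ y$. Hence the Hermitian form in (b) is nondegenerate and has a neutral subspace of half the dimension, which gives (b).

Now assume (a) and (b). We first claim that every $\cW_j$ is a direct sum $\cV_j\oplus\cV_j'$ of two neutral subspaces of the same dimension $m_j$, on each of which $\Gamma$ is a scalar.

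If $\lambda\ne\lambda^\#$, take $\cR_\lambda$ and $\cR_{\lambda^\#}$. By Lemma~\ref{struct} they are neutral and dual to each other. If $\lambda=\lambda^\#$, then $\Gamma$ is a scalar on $\cW_j=\cR_\lambda$, and \eqref{ident} leaves three cases.
\begin{itemize}
\item[1.] For $\star=\top$ and $\lambda=-1$, the form is alternating on $\cW_j$.
\item[2.] For $\star=\top$ and $\lambda=1$, the form is symmetric on $\cW_j$. The dimension of $\cW_j$ is even, because $2n$ and all other $\dim\cW_i$ are even. In setting (R) the signature is zero by (b).
\item[3.] For $\star=H$, the form is a multiple of a Hermitian form, which has signature zero by (b).
\end{itemize}
In each case the form is nondegenerate and $\cW_j$ is an orthogonal sum of hyperbolic planes. This proves the claim.

The form pairs $\cV_j$ and $\cV_j'$ nondegenerately. Since $\Gamma$ is a scalar on $\cV_j'$, \eqref{ident} shows that $\langle x,y\rangle=0$ implies $\langle y,x\rangle=0$ for $x\in\cV_j$ and $y\in\cV_j'$. Thus $\cU\oplus\cU^\circ$ is neutral of dimension $m_j$ for \emph{every} subspace $\cU\subseteq\cV_j$.

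By (a) and Theorem~\ref{rado}, applied to $\cY_j=\pi\cW_j$, there are subspaces $\cL_j\subseteq\cW_j$ such that
\begin{align}\label{graph}
\dim\cL_j=m_j\quad(1\le j\le p),\qquad \pi\cL_1\oplus\cdots\oplus\pi\cL_p=\F^n.
\end{align}
Fix $j$ and put $\mathcal{Q}=\bigoplus_{i\ne j}\pi\cL_i$. The map $\cW_j\to\F^n/\mathcal{Q}$ induced by $\pi$ is onto a space of dimension $m_j$, so its kernel $\cS$ has dimension $m_j$. By Lemma~\ref{local}, $\cS$ has a neutral complement in $\cW_j$. Replacing $\cL_j$ by this complement preserves \eqref{graph}.

After doing so for $j=1,\ldots,p$, all $\cL_j$ are neutral. Their sum is neutral by Lemma~\ref{struct}, and it meets $\cE$ trivially by \eqref{graph}. It therefore gives a solution. \qed
\end{proof}

The theorem requires no reciprocal free set of eigenvalues. In particular, it allows the semisimple double eigenvalue $1$ of the critical case in \cite[Lemma 5.1]{LC}. It also shows that the graph property comes for free whenever $G$ is within rank one of a suitable symmetry.

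\begin{corollary}\label{cor}
Assume the hypotheses of Theorem~\ref{main} and condition {\rm(b)}. If $\rank(G^\star-\tau G)\le1$ for some $\tau\in\F$ that is not an eigenvalue of \eqref{pencil}, then \eqref{ric} is solvable.
\end{corollary}
\begin{proof}
The form $x^\star(\cZ^\star-\tau\cZ)y$ is nondegenerate and is a linear combination of $\langle x,y\rangle$ and $\langle x,\Gamma y\rangle$. So the $\cW_j$ are mutually orthogonal for it, and it is nondegenerate on $\cW_J$.

By the preceding proof, $\dim\cW_J=2m$ is even. If (a) fails for $J$, then $\cW_J\cap\cE$ has codimension at most $m-1$ in $\cW_J$. The restriction of the form to $\cW_J\cap\cE$ then has rank at least $2m-2(m-1)=2$. This is impossible, because its matrix on $\cE$ is $G^\star-\tau G$. \qed
\end{proof}

The corollary applies to $G=0$, to every $G$ of rank one when $\cZ$ is nonsingular, and to $G=G^\star$ when $1$ is not an eigenvalue.

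In the semisimple case, condition (b) just says that an $n$-dimensional neutral subspace exists. This property and the Jordan structure are both invariant under congruence of $\cZ$. The next result shows that the criterion fails somewhere in every other congruence class with such a subspace.

\begin{theorem}\label{sharp}
In any of the three settings, suppose that \eqref{pencil} is regular but not semisimple, and that $\cZ$ has a neutral subspace of dimension $n$. Then there is a nonsingular $P$ such that the equation \eqref{ric} built from $P^\star\cZ P$ satisfies condition {\rm(a)} and has no solution.
\end{theorem}
\begin{proof}
Let $\Gamma_s$ act on each $\cR_\lambda$ as the scalar $\varphi(\lambda)$, and put $N=\Gamma_s^{-1}\Gamma-I$. Then $N$ is a nonzero nilpotent polynomial in $\Gamma$. By Lemma~\ref{struct}, $\Gamma_s$ preserves the form, and hence so does $I+N$. For $x\in\ker N$ this gives $\langle x,(I+N)y\rangle=\langle x,y\rangle$. Thus $\langle\ker N,\im N\rangle=0$, and the nonzero space $\cS=\ker N\cap\im N$ is neutral.

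Every $n$-dimensional neutral subspace $\cL$ meets $\cS$ nontrivially. Indeed, $\cL$ is $N$-invariant. If $N\cL\ne0$, then the last nonzero space among $N\cL,N^2\cL,\ldots$ lies in $\cL\cap\cS$. If $N\cL=0$, then $\langle\cL,\im N\rangle=0$, so $\cS\subseteq\im N\subseteq\cL$ by \eqref{selfperp}.

The space $\cS$ is the sum of the neutral spaces $\cS\cap\cW_j$, and each $\dim\cW_j$ is even by Lemma~\ref{struct}. Enlarge $\cS\cap\cW_j$ to a subspace $\cE_j\subseteq\cW_j$ of dimension $\frac12\dim\cW_j$, and choose $P$ with $P\cE=\bigoplus_j\cE_j$. For $P^\star\cZ P$, the spaces $P^{-1}\cW_J$ satisfy (a) with equality, while every $n$-dimensional neutral subspace meets $\cE$ nontrivially. \qed
\end{proof}

\section{Real solutions and defective pencils}
Theorem~\ref{main} does not cover real equations with nonreal eigenvalues, or pencils with Jordan blocks. We now show that solvability is NP-hard in both cases. The underlying reason is that the lower halves of the eigenvectors can be prescribed at will.

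Let $T\in\R^{n\times n}$ have all its eigenvalues outside the closed unit disk. Let $\Pi=\bbb\Pi_1&\Pi_2\eb$ be an integer $n\times2n$ matrix, and suppose that $n$ of its columns form the identity matrix. Let $\Sigma$ be the $n\times 2n$ matrix that selects the other $n$ coordinates. Define
\begin{align}\label{build}
R=\bbb\Sigma\\\Pi\eb,\qquad \cZ_0=\bbb0&T^\top\\I&0\eb,\qquad \cZ=R^{-\top}\cZ_0R^{-1}.
\end{align}
Up to a column permutation, $R=\left[\begin{smallmatrix}I&0\\\Pi'&I\end{smallmatrix}\right]$ for a submatrix $\Pi'$ of $\Pi$. So $\cZ$ is computable in polynomial time from a rational $T$, and it is an integer matrix if $T$ is. For $\cU\subseteq\F^n$ we write $\cU^\perp=\{y:y^\star x=0\text{ for all }x\in\cU\}$.

\begin{lemma}\label{realize}
The pencil given by \eqref{build} is regular and has the Jordan form of $T\oplus T^{-\top}$. For $\F=\R$, and for $\F=\C$ with either $\star$, the solutions of \eqref{ric} correspond bijectively to the $T$-invariant subspaces $\cU\subseteq\F^n$ such that
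\begin{align}\label{adm}
\Pi_1\cU+\Pi_2\cU^\perp=\F^n.
\end{align}
If $W$ is a basis matrix of $\cU\times\cU^\perp$, the corresponding solution is $X=\Sigma W(\Pi W)^{-1}$.
\end{lemma}
\begin{proof}
The first assertion follows from
\[
\cZ_0^\star-\lambda\cZ_0=\bbb0&I-\lambda T^\top\\T-\lambda I&0\eb.
\]
The matrices $T$ and $T^{-\top}$ have no common eigenvalue. By Lemma~\ref{struct}, an $n$-dimensional neutral subspace of $\cZ_0$ is therefore a product $\cU\times\cU'$. For $\F=\R$, we apply the lemma to the complexified subspace in setting (T).

Such a product is neutral if and only if $y^\star x=y^\star Tx=0$ for all $x\in\cU$ and $y\in\cU'$. By dimension, this means that $\cU'=\cU^\perp$ and $T\cU\subseteq\cU$. The $n$-dimensional neutral subspaces of $\cZ$ are thus the spaces $R(\cU\times\cU^\perp)$ with $T\cU\subseteq\cU$. Since $\pi R=\Pi$, the remaining assertions follow. \qed
\end{proof}

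We reduce from the following NP-complete problem \cite{Sch}, \cite[Problem LO4]{GJ}. Given clauses of three unnegated Boolean variables each, decide whether some assignment makes exactly one variable true in every clause. We call the instance \emph{satisfiable} in that case. The reduction follows the familiar idea that the intersection of three matroids is hard.

Number the occurrences of variables $1,\ldots,h$, clause by clause. Let $\nu$ be a permutation of $\{1,\ldots,h\}$ whose cycles are the sets of occurrences of the individual variables. In a first copy of $\F^h$ define
\[
a_i^0=e_i,\qquad a_i^1=e_{\nu(i)}.
\]
In a second copy of $\F^h$ define, for each clause with occurrences $i,i+1,i+2$,
\[
b_i^0=e_i,\quad b_{i+1}^0=e_{i+1},\quad b_{i+2}^0=e_i+e_{i+1},\qquad b_i^1=b_{i+1}^1=b_{i+2}^1=e_{i+2}.
\]
Call $s\in\{0,1\}^h$ \emph{good} if the $2h$ vectors $a_i^{s_i},b_i^{s_i}$ form a basis of $\F^h\oplus\F^h$.

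\begin{lemma}\label{gadget}
A good $s$ exists if and only if the instance is satisfiable. For a good $s$, the inverse of the basis matrix has norm at most $2$.
\end{lemma}
\begin{proof}
The vectors $a_i^{s_i}$ are independent if and only if they are distinct. This happens exactly when $s_i=1$ implies $s_{\nu(i)}=1$, that is, when $s$ is constant on the occurrences of each variable.

The three vectors $b_i^{s_i}$ of a clause lie in a plane if all three values of $s$ are $0$, and two of them coincide if at least two values are $1$. Otherwise they are independent. This proves the first claim.

For a good $s$, the basis matrix is, up to row and column permutations, a direct sum of blocks $[1]$ and $\left[\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right]$. This proves the second. \qed
\end{proof}

For $m\ge2$ put $n=mh$. We view the domain of $\Pi_1$ and $\Pi_2$ as $h$ blocks $\F^m$, and their target as $\F^h\oplus\F^h\oplus\F^{(m-2)h}$. The last summand has the standard basis $c_{i,k}$, where $1\le i\le h$ and $3\le k\le m$. On the $i$th block we define
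\begin{align}\label{Pi}
\begin{array}{lll}
\Pi_1e_1=a_i^0,&\quad\Pi_1e_2=b_i^0,&\quad\Pi_1e_k=0\quad(k\ge3),\\[2pt]
\Pi_2e_1=b_i^1,&\quad\Pi_2e_2=a_i^1,&\quad\Pi_2e_k=c_{i,k}\quad(k\ge3).
\end{array}
\end{align}
Every standard basis vector of $\F^n$ is a column of $\Pi$, as \eqref{build} requires.

\begin{theorem}\label{real}
Deciding whether \eqref{ric}, with $\star=\top$ and integer coefficients, has a real solution is NP-hard. This holds even if the pencil \eqref{pencil} is regular and has $2n$ distinct eigenvalues, none of them on the unit circle.
\end{theorem}
\begin{proof}
Use \eqref{Pi} with $m=2$ and
\[
T=\bigoplus_{i=1}^h\bbb i+1&1\\-1&i+1\eb.
\]
The eigenvalues $i+1\pm\sqrt{-1}$ of $T$ are distinct and nonreal. So the real invariant subspaces are $\cU=\bigoplus_i\cU_i$ with $\cU_i=\R^2$ or $\cU_i=0$. Put $s_i=0$ in the first case and $s_i=1$ in the second. Then \eqref{adm} says exactly that $s$ is good, and Lemmas~\ref{realize} and \ref{gadget} finish the proof. \qed
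\end{proof}

\begin{theorem}\label{jordan}
Fix one of the three settings and a partition $\mu=(\mu_1\ge\mu_2\ge\cdots)$ with $\mu_1\ge2$. Deciding the solvability of \eqref{ric} with integer coefficients is NP-hard, even if the pencil is regular and its Jordan blocks at every eigenvalue have sizes $\mu_1,\mu_2,\ldots$.
\end{theorem}
\begin{proof}
Let $m=\sum_k\mu_k$, and let $N_\mu$ be the nilpotent Jordan matrix of type $\mu$, with $N_\mu e_1=0$ and $N_\mu e_2=e_1$. Use \eqref{Pi} and
\[
T=\bigoplus_{i=1}^h\big((i+1)I+N_\mu\big).
\]
The invariant subspaces of $T$ are $\cU=\bigoplus_i\cU_i$, where each $\cU_i\subseteq\F^m$ is $N_\mu$-invariant.

If $s$ is good, take $\cU_i=\spn\{e_1,e_2\}$ when $s_i=0$, and $\cU_i=0$ when $s_i=1$. The left side of \eqref{adm} then contains all the vectors $a_i^{s_i}$, $b_i^{s_i}$ and $c_{i,k}$. So the equation is solvable.

Conversely, suppose that \eqref{adm} holds. Then $\Pi$ is injective on $\cU\times\cU^\perp$. Hence the sum of the spaces $\cY_i=\Pi_1\cU_i+\Pi_2\cU_i^\perp$ is direct, and $\dim\cU_i\le2$ because $\Pi_1$ has rank two on each block. There are three cases.
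\begin{itemize}
\item[1.] If $\cU_i=0$, then $\cY_i$ contains $a_i^1$ and $b_i^1$.
\item[2.] If $\dim\cU_i=2$, then $\cY_i$ contains $a_i^0$ and $b_i^0$.
\item[3.] If $\cU_i$ is spanned by $u\ne0$, then $N_\mu u=0$, so the second coordinate of $u$ vanishes. Hence $\Pi_1u$ is a multiple of $a_i^0$, and $e_2\in\cU_i^\perp$. By injectivity, $\Pi_1u$ and $\Pi_2e_2=a_i^1$ are independent.
\end{itemize}
So each of the $h$ spaces $\cY_i$ meets the first copy of $\F^h$ in dimension at least one, and in dimension at least two in case 3. Since their sum is direct, case 3 cannot occur. Put $s_i=1$ in case 1 and $s_i=0$ in case 2. Directness now shows that $s$ is good. \qed
\end{proof}

Even where Theorem~\ref{main} applies, finer questions about the solution set remain hard. Part i) below rests on the usual description of perfect matchings as the common bases of two matroids.

\begin{theorem}\label{fine}
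Fix one of the three settings, and consider equations \eqref{ric} with rational coefficients whose pencil is regular with $2n$ distinct eigenvalues.
\begin{itemize}
\item[i)] Computing the number of solutions is $\#$P-hard.
\item[ii)] For each fixed positive integer $\kappa$, it is NP-hard to distinguish equations that have a solution with $\|X\|\le2$ from equations that have no solution with $\|X\|<2^{n^\kappa}$.
\end{itemize}
\end{theorem}
\begin{proof}
i) Take a bipartite graph with $r$ vertices on each side, $n$ edges and no isolated vertex. Write $\F^n=\F^r\oplus\bigoplus_y\F^{d_y-1}$, where $y$ runs over the right vertices and $d_y$ is the degree of $y$. Let $\Pi_1$ send the basis vector of an edge to the unit vector of its left endpoint in $\F^r$. Let $\Pi_2$ send the basis vectors of the $d_y$ edges at $y$ to the $d_y-1$ unit vectors of $\F^{d_y-1}$ and to their sum. Any $d_y-1$ of these $d_y$ vectors form a basis of $\F^{d_y-1}$.

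With $T=\operatorname{diag}(2,\ldots,n+1)$, an invariant subspace is spanned by the basis vectors of a set of edges. It satisfies \eqref{adm} if and only if this set has exactly one edge at every vertex. So the solutions correspond to the perfect matchings, and counting those is $\#$P-hard \cite{Val}.

ii) Use \eqref{Pi} with $m=2$, put $\epsilon=2^{-n^\kappa}/24$, and let
\[
T_\epsilon=\bigoplus_{i=1}^h\bbb i+1&1\\0&i+1+\epsilon\eb.
\]
This matrix has distinct eigenvalues, and $T_0$ is the matrix of Theorem~\ref{jordan} for $\mu=(2)$. The column sums of $\Pi$ are at most $2$ and its row sums are at most $3$, so $\|\Pi\|\le\sqrt6<3$.

If $s$ is good, the subspace $\cU$ constructed from $s$ in the proof of Theorem~\ref{jordan} is also $T_\epsilon$-invariant. We can choose $W$ with standard basis vectors as columns, and Lemmas~\ref{realize} and \ref{gadget} give $\|X\|\le2$.

Now let the instance be unsatisfiable, and let $X$ be a solution with invariant subspace $\cU=\bigoplus_i\cU_i$. Each $\cU_i$ is $0$, $\F^2$, $\spn\{e_1\}$ or $\spn\{e_1+\epsilon e_2\}$. In the last case $\cU_i^\perp=\spn\{e_2-\epsilon e_1\}$. So we may take $W=W_0+\epsilon W_1$, where the columns of $W_0$ and the nonzero columns of $W_1$ are distinct standard basis vectors up to sign, and $W_0$ comes from a $T_0$-invariant subspace. By the proof of Theorem~\ref{jordan}, $\Pi W_0z=0$ for some unit vector $z$.

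The vector $w=Wz$ satisfies $\|w\|\ge1$ and $\|\Pi w\|\le3\epsilon$. Its coordinates are those of $\Sigma w$ together with those of $\Pi w-\Pi'\Sigma w$. Hence $1\le4\|\Sigma w\|+3\epsilon$. Since $\Sigma w=X\Pi w$, we obtain
\[
\|X\|\ge\frac{1-3\epsilon}{12\epsilon}\ge\frac1{24\epsilon}=2^{n^\kappa},
\]
which completes the proof. \qed
\end{proof}

\section{Efficient methods}
Condition (a) consists of exponentially many inequalities, but there is no need to check them one by one. We give a method that finds a solution from the eigenvectors when the eigenvalues are distinct, and an exact test that does not use the eigenvectors at all. Both draw on the connection between Rado's theorem and matrix spaces spanned by rank-one matrices \cite{Lov}.

\subsection{Distinct eigenvalues}
Let $\F=\C$, and let \eqref{pencil} have $2n$ distinct eigenvalues. For $\star=\top$ none of them is its own reciprocal, since every $\cW_j$ has even dimension. For $\star=H$ a simple unimodular eigenvalue violates (b), so we assume that there is none. Then $p=n$, and $\cW_j$ is spanned by two eigenvectors
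\[
w_j=\bbb u_j\\v_j\eb,\qquad w_j'=\bbb u_j'\\v_j'\eb.
\]
By Lemma~\ref{struct}, the $n$-dimensional neutral subspaces are the $2^n$ spaces spanned by one vector from each pair.

\vspace*{0.3cm}
\noindent\textbf{Algorithm 1: selection of a graph subspace}\\
Draw $t_1,\ldots,t_n$ independently and uniformly from the unit circle.\\
Let $\left[\begin{smallmatrix}U\\V\end{smallmatrix}\right]$ have the columns $w_j+t_jw_j'$.\\
If $V$ is singular, report that there is no solution and stop.\\
\textbf{for} $j=1,\ldots,n$\\
\hspace*{1.5em}let $g$ be the $j$th row of $V^{-1}$;\\
\hspace*{1.5em}replace the $j$th column by $w_j$ if $|gv_j|\ge\frac12$, and by $w_j'$ otherwise;\\
\hspace*{1.5em}update $V^{-1}$ by the Sherman--Morrison formula;\\
\textbf{end for}\\
Return $X=UV^{-1}$.\\
\textbf{End of algorithm}
\vspace*{0.3cm}

\begin{theorem}
Under the assumptions of this subsection, and in exact arithmetic, Algorithm~1 uses $O(n^3)$ operations once the eigenvectors are known. Any matrix it returns solves \eqref{ric}. If \eqref{ric} is solvable, it returns a solution with probability one.
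\end{theorem}
\begin{proof}
The initial value of $\det V$ is a polynomial in $t_1,\ldots,t_n$. Its coefficients are the determinants of the lower blocks of the $2^n$ neutral subspaces. So it vanishes identically if \eqref{ric} is unsolvable, and is nonzero with probability one otherwise.

In step $j$ we have $gv_j+t_jgv_j'=1$. The replacement multiplies $\det V$ by $gv_j$ or $gv_j'$, and the chosen factor has modulus at least $\frac12$. Thus $V$ stays nonsingular, and at the end the columns span a neutral subspace. Each step costs $O(n^2)$ operations. \qed
\end{proof}

\subsection{Rational coefficients}
For rational data the eigenvalues may generate a number field of exponential degree, so an exact test should avoid computing them. It can be built from a standard Sylvester equation.

\begin{theorem}\label{poly}
For $\star=\top$, rational coefficients and a regular semisimple pencil \eqref{pencil}, the existence of a complex solution of \eqref{ric} can be decided in deterministic polynomial time.
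\end{theorem}
\begin{proof}
One of the integers $2,\ldots,2n+2$ can serve as $\omega$ in \eqref{defs}. The matrix $M=\Gamma+\Gamma^{-1}$ is then rational and diagonalizable. Its eigenspaces are exactly the $\cW_j$, because $\gamma+1/\gamma$ determines the set $\{\gamma,1/\gamma\}$. Let $\theta_j$ be its eigenvalue on $\cW_j$, and recall that $\dim\cW_j=2m_j$ is even.

Squarefree factorization writes the characteristic polynomial of $M$ as $\prod_kq_k^{2k}$, where $q_k(x)=\prod_{j:m_j=k}(x-\theta_j)$ has rational coefficients. Let $M_0$ be the direct sum, over all $k$, of $k$ copies of the companion matrix of $q_k$. It is a diagonalizable $n\times n$ matrix, and its eigenspace $\cS_j$ for $\theta_j$ has dimension $m_j$.

Compute a rational basis $Y_1,\ldots,Y_r$ of the solution space of
\[
MY-YM_0=0,\qquad Y\in\C^{2n\times n},
\]
and put $K_i=\pi Y_i$. All these steps take polynomial time. A matrix $Y$ solves this equation if and only if $Y\cS_j\subseteq\cW_j$ for all $j$.

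If (a) holds, then Theorem~\ref{rado} provides such a $Y$ with $\pi Y$ nonsingular. If (a) fails for $J$, then every $K_i$ maps $\bigoplus_{j\in J}\cS_j$ into the space $\pi\cW_J$, which has smaller dimension. Theorem~\ref{gurvits} decides between these cases, and Theorem~\ref{main} completes the proof. \qed
\end{proof}

Theorems~\ref{jordan} and \ref{poly} give a dichotomy for complex solutions of rational $\top$-Riccati equations whose regular pencil has a fixed Jordan structure $\mu$ at every eigenvalue. Solvability is decidable in polynomial time if $\mu=(1,\ldots,1)$, and it is NP-hard for every other $\mu$.

\subsection{Examples}
In the following examples $n=2$, $\star=\top$ and $D=\left[\begin{smallmatrix}0&2\\1&0\end{smallmatrix}\right]$.

\begin{example}\rm
Let $G=\left[\begin{smallmatrix}0&5\\2&0\end{smallmatrix}\right]$ and $A=B=C=-D$. This is \eqref{build} with $T=\operatorname{diag}(2,3)$, $\Pi_1=\bbb e_1&e_1\eb$ and $\Pi_2=\bbb e_2&e_2\eb$. The eigenvectors for $2$ and $3$ have lower half $e_1$, and those for $\frac12$ and $\frac13$ have lower half $e_2$. So neither the stable nor the unstable deflating subspace is a graph, and methods that split the spectrum along the unit circle cannot succeed. Nevertheless (a) holds. The solutions are $\operatorname{diag}(1,0)$ and $\operatorname{diag}(0,1)$, and Algorithm~1 returns one of them.
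\end{example}

\begin{example}\rm
Let $G=D$, $A=B=0$ and $C=\left[\begin{smallmatrix}0&3\\1&0\end{smallmatrix}\right]$. The eigenvalues are again $2,\frac12,3,\frac13$. The eigenvectors for the pair $\{2,\frac12\}$ span $\cE$, so (a) fails and there is no solution.
\end{example}

\begin{example}\rm
Let $G=D$, $C=-D$ and $B=-A=\left[\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right]$. This is \eqref{build} with $T=\left[\begin{smallmatrix}2&1\\-1&2\end{smallmatrix}\right]$, $\Pi_1=\bbb e_1&0\eb$ and $\Pi_2=\bbb e_2&0\eb$. The eigenvalues are $2\pm\sqrt{-1}$ and their reciprocals. Condition (a) holds, no eigenvalue is unimodular, and there are two real neutral planes. Yet the only solutions are $X=\pm\sqrt{-1}\,I$. Thus the restriction to real eigenvalues in setting (R) cannot be omitted from Theorem~\ref{main}.
\end{example}

\section{Conclusion}
For a $\star$-Sylvester equation with reciprocal free spectrum, the deflating subspace method comes with a guarantee that the computed subspace is a graph. For a $\star$-Riccati equation over $\C$ with a regular semisimple pencil, this guarantee is replaced by a rank condition on the eigenvectors, together with a signature condition when $\star=H$. For $\star=\top$ and rational data the criterion can be checked in polynomial time. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time test exists for real solutions, even with distinct eigenvalues, or for complex solutions when Jordan blocks are allowed.

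Three matters are left open. We have not treated singular pencils, and we have not analyzed Algorithm~1 in floating-point arithmetic. Finally, the proof of Theorem~\ref{poly} does not carry over to $\star=H$, because the pairing of $\lambda$ with $1/\bar\lambda$ is not given by a rational function. The bit complexity of testing (a) in that case remains to be determined.

\begin{thebibliography}{99}
\bibitem{Arnold} V.~I. Arnold, Mathematical Methods of Classical Mechanics, 2nd ed., Springer, New York, 1989.

\bibitem{BIMP} P. Benner, B. Iannazzo, B. Meini, D. Palitta, Palindromic linearization and numerical solution of nonsymmetric algebraic $T$-Riccati equations, BIT 62 (2022); arXiv:2110.03254.

\bibitem{BP} P. Benner, D. Palitta, On the solution of the nonsymmetric T-Riccati equation, Electron. Trans. Numer. Anal. 54 (2021); arXiv:2003.03693.

\bibitem{FMX} G. Freiling, V. Mehrmann, H. Xu, Existence, uniqueness, and parametrization of Lagrangian invariant subspaces, SIAM J. Matrix Anal. Appl. 23 (2002) 1045--1069.

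\bibitem{GJ} M.~R. Garey, D.~S. Johnson, Computers and Intractability, Freeman, San Francisco, 1979.

\bibitem{GGOW} A. Garg, L. Gurvits, R. Oliveira, A. Wigderson, Operator scaling: theory and applications, Found. Comput. Math. 20 (2020); theorem numbers refer to arXiv:1511.03730.

\bibitem{Gur} L. Gurvits, Classical complexity and quantum entanglement, J. Comput. System Sci. 69 (2004) 448--484.

\bibitem{IMP} B. Iannazzo, B. Meini, F. Poloni, Deflating subspaces of T-palindromic pencils and algebraic T-Riccati equations, preprint, 2023.

\bibitem{Ik1} Kh.~D. Ikramov, Neutral subspaces of complex matrices, J. Math. Sci. (N.Y.) 216 (2016) 783--786.

\bibitem{Ik2} Kh.~D. Ikramov, Non-Hermitian matrices of even order and neutral subspaces of half the dimension, Math. Notes 100 (2016) 720--723.

\bibitem{LR} P. Lancaster, L. Rodman, Algebraic Riccati Equations, Oxford University Press, Oxford, 1995.

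\bibitem{LC} M.~M. Lin, C.-Y. Chiang, A note on Sylvester-type equations, arXiv:1311.2130.

\bibitem{Lov} L. Lov\'asz, Singular spaces of matrices and their application in combinatorics, Bol. Soc. Brasil. Mat. 20 (1989) 87--99.

\bibitem{Rado} R. Rado, A theorem on independence relations, Quart. J. Math. Oxford 13 (1942) 83--89.

\bibitem{Sch} T.~J. Schaefer, The complexity of satisfiability problems, in: Proc. 10th ACM Symposium on Theory of Computing, 1978, pp. 216--226.

\bibitem{Val} L.~G. Valiant, The complexity of computing the permanent, Theoret. Comput. Sci. 8 (1979) 189--201.

\bibitem{Vor} Yu.~O. Vorontsov, Solvability conditions for the matrix equation $X^TDX+AX+X^TB+C=0$, Comput. Math. Math. Phys. 55 (2015) 546--548.

\bibitem{VI1} Yu.~O. Vorontsov, Kh.~D. Ikramov, Numerical algorithm for solving sesquilinear matrix equations of a certain class, Zh. Vychisl. Mat. Mat. Fiz. 54 (2014) 901--904.

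\bibitem{VI2} Yu.~O. Vorontsov, Kh.~D. Ikramov, Numerical algorithm for solving quadratic matrix equations of a certain class, Zh. Vychisl. Mat. Mat. Fiz. 54 (2014) 1707--1710.
\end{thebibliography}

\end{document}
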